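\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
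\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A critical angle for strong minimality]{Shape optimization for Navier--Stokes flow:\\ a critical angle for strong minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether a smooth wall that passes the first and second order optimality tests can be improved by roughening it. The state is a steady Stokes or Navier--Stokes flow in dimension two or three, close to a nondegenerate solution. The cost consists of the viscous dissipation, a lower order term and a volume penalty, with no regularization. The wall is closed or periodic, and its competitors are all Lipschitz normal graphs of small height and arbitrary slope. We prove that the answer is governed by the angle between the wall shear and an adjoint wall shear. There is a constant $\theta_*$, depending only on the dimension, such that a critical wall with positive shape Hessian is a strict local minimizer if the two shears are nonzero and form an angle below $\theta_*$ everywhere, and is not a local minimizer if the angle exceeds $\theta_*$ at one point. In the plane $\theta_*=90^\circ$. In space $0<\theta_*<70^\circ$, the lower bound coming from a comparison between the Stokes and Laplace energies of a roughness which is uniform in its slope. An explicit channel flow shows that in three dimensions a positive Hessian alone is not sufficient.
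\end{abstract}

\maketitle

\section*{Introduction}

The optimal design of a wall in a viscous flow is a classical problem of applied mathematics \cite{Pir}. When the wall is the graph of a control function $q$, it takes the form
\[
\min_{q\in Q}\ j(q)=J(q,u_q),\qquad\text{subject to the flow equations for $u_q$ in }\Omega_q .
\]
Its analysis is usually carried out after two modifications: the set $Q$ is bounded in a strong norm, and a regularization is added to $J$. In this way Fumagalli, Parolini and Verani \cite{FPV}, following \cite{KV}, obtain convergence rates for a planar Stokes problem, with controls bounded in $H^3$, a curvature penalty, and the assumption that $j''$ is positive at the optimum. In their experiments, which use a perimeter penalty, the algorithm stops at oscillating, suboptimal controls when the penalty is weak. This raises a basic question about the unmodified problem. If a smooth wall is critical and its Hessian is positive, can a nearby oscillating wall do better? In the language of the calculus of variations, we ask when the wall is a \emph{strong} local minimizer.

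The difficulty is that the Hessian is coercive at best in $H^{1/2}$, whereas Taylor's formula applies only to perturbations of small slope. For the Laplace equation, local minimality has been derived from a positive Hessian in $C^{2,\alpha}$ and $W^{2,p}$ neighbourhoods (see, e.g., \cite{DP,EHS,FLM,DL}). For several energies the neighbourhood has been enlarged to an $L^\infty$ or $L^1$ one by means of the regularity theory for minimizers (see, e.g., \cite{FM,AFM,BDV}). For the Stokes energy, even the Lipschitz continuity of optimal velocities is a recent result \cite{DHN}, and for Navier--Stokes flow the cost is not an energy minimized by the state. The shape Hessian of the dissipation in a channel is analyzed in \cite{YSMG}, and the resistance of grooves and of gentle roughness to a shear flow in \cite{LMP,KBS}. To the best of our knowledge, no sufficient condition for the strong minimality of a wall in a Navier--Stokes flow is available.

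In this paper we give such a condition and show that its non-strict form is necessary. We consider a smooth wall without boundary, a flow with invertible linearization (the Reynolds number need not be small), and all Lipschitz normal graphs of small height as competitors. Let $\theta$ be the angle between the wall shear and the adjoint wall shear defined in \eqref{eq:shears}. Theorem \ref{th:main} states that a critical wall with positive Hessian and nonvanishing shears is a strong local minimizer if $\theta<\theta_*$ everywhere, and is not one if $\theta>\theta_*$ somewhere. The angle $\theta_*$ does not depend on the domain, the data or the cost. In the plane the condition only says that the fluid volume has a positive marginal cost. In space it is a further restriction, and we prove that
\[
0<\theta_*<70^\circ<\arccos\tfrac13 .
\]
The last angle is the one predicted by the small-slope formula of \cite{KBS}. We exhibit a Stokes channel flow whose Hessian stays positive up to that angle, so that there are walls with positive Hessian which can be improved by an arbitrarily small riblet.

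The proof has two parts. The first shows that the Stokes energy of a roughness is at most a universal multiple of its Laplace energy. The analogy between viscous friction and capacity is an old one \cite{HD}, but here the usual argument, which corrects the divergence, fails because the inf-sup constant degenerates with the slope. We write instead the shear flow as a superposition of vortex rings and deform each ring around the wall, using the monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF} and the Lipschitz truncation of \cite{AF}. The second part splits the increment of the cost into the Hessian and a measure concentrated on the wall. This splitting is modelled on the work of Grabovsky and Mengesha \cite{GM} on integral functionals, and the angle condition plays the role of quasiconvexity at the boundary \cite{BM}.

The paper is organized as follows. In Section \ref{sec:problem} we present the problem and state the results. Section \ref{sec:comparison} contains the comparison between Stokes and Laplace energies, and Section \ref{sec:strong} the proof of the optimality conditions. In Section \ref{sec:tests} we discuss vanishing regularization and two test cases. The bound $\theta_*<70^\circ$ is proved in Appendix \ref{app:ridge}.

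\section{The optimal control problem}\label{sec:problem}

Let $d\in\{2,3\}$ and let the reference domain $\Omega_0$ be a smooth, bounded, connected open subset of $\R^d$, or of $(\R/\mathbb Z)^k\times\R^{d-k}$ in the case of periodic channels and pipes. Its boundary is the disjoint union of two compact sets: the wall $\Gamma\ne\emptyset$ whose optimality is under discussion, and a fixed part $\Sigma$. Let $\n$ be the unit normal on $\Gamma$ pointing into $\Omega_0$. We fix $r>0$ such that $x=s+y\n(s)$, with $s\in\Gamma$ and $|y|<2r$, defines coordinates on a neighbourhood of $\Gamma$ that does not meet $\Sigma$. In these coordinates $dx=\gamma\,ds\,dy$. For $0<\delta<r/4$ the admissible controls are
\[
Q_\delta=\{q:\Gamma\to\R\ \text{Lipschitz},\ \|q\|_\infty\le\delta\},
\]
with no bound on the Lipschitz constant. We denote by $\Omega_q$ the domain bounded by $\Sigma$ and $\Gamma_q=\{y=q(s)\}$, and by $V_q$ the space of divergence-free fields in $[H^1_0(\Omega_q)]^d$. Fields on $\Omega_q$ that vanish on $\Gamma_q$ are extended by zero to the hold-all domain $\widehat\Omega=\Omega_0\cup\{|y|<r\}$.

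The state problem reads
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
\eta u-\Delta u+\varrho\,(u\cdot\nabla)u+\nabla p&=\mathbf f,\quad \dv u=0&&\text{in }\Omega_q,\\
u&=0&&\text{on }\Gamma_q,\\
u&=\mathbf g&&\text{on }\Sigma,
\end{aligned}\right.
\end{equation}
with constants $\eta,\varrho\ge0$ and smooth data. The cost functional is
\begin{equation}\label{eq:cost}
J(q,u)=\int_{\Omega_q}\big(\mu|\nabla u|^2+\ell(x,u)\big)\,dx+\cG(|\Omega_q|),
\end{equation}
where $\mu\in\R$, $\cG\in C^2(\R)$, and $\ell$ is smooth with bounded third derivatives in $u$. Without their regularization terms, both functionals of \cite{FPV} have this form: the dissipation with a quadratic volume penalty and, after an integration by parts, the tracking functional $\int|\nabla u-\nabla u_d|^2$ with smooth $u_d$.

\subsection{State and adjoint}

Let $\cA$ be the space of smooth divergence-free fields on the closure of $\widehat\Omega$ that vanish on $\Gamma$. For $A\in\cA$, the field $\partial_\n A$ is tangent to $\Gamma$. A smooth divergence-free field on $\overline{\Omega}_0$ vanishing on $\Gamma$ extends to an element of $\cA$: we extend its tangential part and recover the normal part by integration in $y$.

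\begin{assumption}\label{ass}
For $q=0$, problem \eqref{eq:state} has a smooth solution $u_0$, with extension $U\in\cA$, such that the form
\[
\mathfrak a(w,v)=\int\nabla w:\nabla v+\big(\eta w+\varrho(U\cdot\nabla)w+\varrho(w\cdot\nabla)U\big)\cdot v
\]
is nondegenerate on $V_0\times V_0$.
\end{assumption}

For $\varrho=0$ this holds whenever $\mathbf g$ has zero total flux. The adjoint state $z\in V_0$ is the smooth solution of
\begin{equation}\label{eq:adjoint}
\mathfrak a(w,z)=\int_{\Omega_0}2\mu\nabla u_0:\nabla w+\ell_u(x,u_0)\cdot w\qquad\forall\,w\in V_0 .
\end{equation}
Let $B\in\cA$ extend $\mu u_0-z$. On $\Gamma$ we define the wall shear, the adjoint wall shear and the marginal cost of volume by
\begin{equation}\label{eq:shears}
\ba=\partial_\n u_0,\qquad \bb=\partial_\n(\mu u_0-z),\qquad \lambda=\ell(\cdot,0)+\cG'(|\Omega_0|).
\end{equation}
The size of a control is measured by
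\begin{equation}\label{eq:calE}
\cE(q)=\min\Big\{\int_\Gamma\int_{q(s)}^r|\nabla_s\psi|^2+(\partial_y\psi-1)^2\,dy\,ds\ :\ \psi(s,q(s))=0,\ \psi(s,r)=r\Big\}.
\end{equation}
Integrating in $y$, and using a multiple of $(y-\|q\|_\infty)_+$ as a competitor, we get
\begin{equation}\label{eq:calEbounds}
\|q\|_{L^2(\Gamma)}^2\le 2r\,\cE(q)\le C\|q\|_\infty .
\end{equation}

\begin{proposition}\label{pr:state}
Under Assumption \ref{ass} there are $\delta>0$ and a neighbourhood of $u_0$ in $H^1(\widehat\Omega)$ which contains, for each $q\in Q_\delta$, exactly one solution $u_q$ of \eqref{eq:state}. Moreover $\|u_q-U\|^2_{H^1(\Omega_q)}\le C\cE(q)$.
\end{proposition}

The proof is given in Section \ref{sec:expansion}. The reduced cost functional is $j(q)=J(q,u_q)$.

\subsection{The roughness tensor}

In the flat setting we write $x=(s,y)\in\R^{d-1}\times\R$. A \emph{profile} is a compactly supported Lipschitz function $\varphi$ on $\R^{d-1}$, and $H_\varphi=\{y>\varphi(s)\}$. For a horizontal vector $\e$ we set
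\[
E_\varphi(\e)=\inf_v\int_{H_\varphi}|\nabla(v-y\e)|^2,\qquad E^0_\varphi=\inf_\psi\int_{H_\varphi}|\nabla(\psi-y)|^2 .
\]
Here the \emph{admissible} fields $v$ and functions $\psi$ belong to $H^1_{loc}(\R^d)$ and vanish outside $H_\varphi$, the differences $v-y_+\e$ and $\psi-y_+$ have compact support, and $\dv v=0$. Being the squared distance of a linear function of $\e$ from a subspace, $E_\varphi$ is a quadratic form, which we identify with a symmetric matrix. It is the analogue, for an isolated roughness, of the mobility tensor of \cite{KBS} with the opposite sign. The Poincar\'e and trace inequalities on bounded parts of $H_\varphi$ show that $E^0_\varphi>0$ unless $\varphi=0$.

Let $\kappa_*$ be the supremum, over all nonzero profiles, of the ratio between the largest and the smallest eigenvalue of $E_\varphi$. The \emph{critical angle} is
\begin{equation}\label{eq:theta}
\theta_*=\arccos\frac{\kappa_*-1}{\kappa_*+1}.
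\end{equation}
For $d=2$ we have $\kappa_*=1$ and $\theta_*=90^\circ$.

\begin{theorem}\label{th:comparison}
There is a constant $C_*$, depending only on $d$, such that
\begin{equation}\label{eq:comparison}
E^0_\varphi\le E_\varphi(\e)\le C_*E^0_\varphi
\end{equation}
for every profile $\varphi$ and every horizontal unit vector $\e$. For $d=3$ we have $2.05<\kappa_*\le C_*$, and therefore $0<\theta_*<70^\circ$.
\end{theorem}

\subsection{Optimality conditions}

For smooth $\dot q$, the derivative of $t\mapsto j(t\dot q)$ at $0$ is $\int_\Gamma(\ba\cdot\bb-\lambda)\dot q$. Accordingly, the wall is called \emph{critical} if
\begin{equation}\label{eq:critical}
\ba\cdot\bb=\lambda\qquad\text{on }\Gamma .
\end{equation}
In that case $j(t\dot q)=j(0)+t^2\cQ(\dot q)+o(t^2)$, where $\cQ$, half the shape Hessian, extends to a continuous quadratic form on $H^{1/2}(\Gamma)$. These facts are of a classical kind, and we shall recover them in Section \ref{sec:expansion}. We can now state the main result.

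\begin{theorem}[Strong minimality]\label{th:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ is critical, that $\cQ(\dot q)>0$ for all $\dot q\in H^{1/2}(\Gamma)\setminus\{0\}$, and that
\begin{equation}\label{eq:strict}
\ba\cdot\bb>|\ba|\,|\bb|\cos\theta_*\qquad\text{on }\Gamma .
\end{equation}
Then there are $\delta,c,C>0$ such that
\[
c\,\cE(q)\le j(q)-j(0)\le C\,\cE(q)\qquad\forall\,q\in Q_\delta .
\]
\item[(b)] Conversely, suppose that $j(q)\ge j(0)$ on $Q_\delta$ for some $\delta>0$. Then $\Gamma$ is critical, $\cQ\ge0$, and
\begin{equation}\label{eq:weak}
\ba\cdot\bb\ge|\ba|\,|\bb|\cos\theta_*\qquad\text{on }\Gamma .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Standard tools]
On a bounded connected Lipschitz domain, Bogovski\u\i's operator is a bounded right inverse of the divergence from mean-zero $L^2$ to $H^1_0$, and it preserves $C_c^\infty$. Boundary data in $H^{1/2}$ with zero flux have divergence-free liftings, and divergence-free fields in $C^\infty_c$ are dense among those in $H^1_0$ (see \cite[Ch.~III]{Galdi}). We use the corresponding estimates only on domains that do not vary with the control.
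\end{remark}

\section{Comparison of the Stokes and Laplace energies}\label{sec:comparison}

In this section we prove \eqref{eq:comparison}, in a localized form that is needed later. We first deform a single vortex ring so that it avoids the wall, and then superpose such rings. All constants depend only on $d$.

\subsection{A single vortex ring}

We recall the monotonicity formula.

\begin{theorem}[{\cite{ACF}; see also \cite[Ch.~2]{PSU}}]\label{th:ACF}
Let $h_\pm\ge0$ be continuous subharmonic functions in the ball $B_{2R}\subset\R^N$, with $h_+h_-=0$ and $h_\pm(0)=0$. Then
\[
t\mapsto t^{-4}\prod_\pm\int_{B_t}|\nabla h_\pm|^2|x|^{2-N}dx
\]
is nondecreasing, and its value at $t=R$ is at most $C(N,R)\prod_\pm\|h_\pm\|^2_{L^2(B_{2R})}$.
\end{theorem}

Write $s_1=\rho\cos\vartheta$, $y=\rho\sin\vartheta$, and consider the solid torus $T=\{(\rho-\frac12)^2+s_2^2<\frac1{16}\}\subset B_{3/4}$. For $d=2$ the variable $s_2$ is absent and $T$ is an annulus. Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $T$, and let $f_0\ge0$ be the first eigenfunction, normalized in $L^2$ and extended by zero. It is Lipschitz and independent of $\vartheta$. Hence
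\[
W=f_0^2\,\nabla\vartheta
\]
is a divergence-free field of class $C^{1,1}(\R^d)$.

\begin{lemma}\label{le:ring}
Let $H$ be the open epigraph of a Lipschitz function, and let $g\in H^1(B_1)$ equal $1$ a.e.\ outside $H$. There is a divergence-free $\widetilde W\in H^1(\R^d)$, vanishing outside $T\cap H$, such that
\[
\|\nabla(\widetilde W-W)\|_{L^2}\le C\|g\|_{H^1(B_1)} .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\|g\|_{H^1(B_1)}$ and $O=T\cap H$. We may assume that $\epsilon$ is small, since otherwise $\widetilde W=0$ will do.

The form $\mathfrak q(v)=\int|\nabla v|^2-\lambda_1v^2$ on $H^1_0(T)$ has kernel $\R f_0$ and is coercive on the $L^2$-orthogonal complement of $f_0$. The function $f_0(1-g)$ belongs to $H^1_0(O)$, and $\mathfrak q(f_0(1-g))=\mathfrak q(f_0g)\le C\epsilon^2$. Thus the first Dirichlet eigenvalue $\nu$ of $O$ satisfies $0\le\nu-\lambda_1\le C\epsilon^2$, while the second is at least $\lambda_2$. The normalized eigenfunction $f\ge0$ has $\mathfrak q(f)\le C\epsilon^2$, so that $\|f-f_0\|_{H^1}\le C\epsilon$.

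The function $\nabla f\cdot\nabla\vartheta=\nabla(f-f_0)\cdot\nabla\vartheta$ has $L^2$ norm at most $C\epsilon$. It is orthogonal to $f$, because $\nabla\vartheta$ is divergence-free. By the spectral gap there is $k\in H^1_0(O)$ with
\[
-\Delta k-\nu k=2\nabla f\cdot\nabla\vartheta\quad\text{in }O,\qquad\|k\|_{H^1}\le C\epsilon .
\]
Since $O$ satisfies an exterior cone condition and $d\le3$, the extensions by zero of $f$ and $k$ are continuous \cite[Sect.~8.10]{GT}. No modulus of continuity will be used. For any local branch of $\vartheta$, the function $Z=f\vartheta+k$ solves $-\Delta Z=\nu Z$ in $O$. We take the conserved current of the pair $f,Z$:
\[
\widetilde W=f\nabla Z-Z\nabla f=f^2\nabla\vartheta+f\nabla k-k\nabla f .
\]
This field is single-valued, belongs to $L^2$ and vanishes outside $O$. For a test function $\chi$ with small support, $f\chi$ and $Z\chi$ belong to $H^1_0(O)$, so
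\[
\int\widetilde W\cdot\nabla\chi=\int\nabla Z\cdot\nabla(f\chi)-\nabla f\cdot\nabla(Z\chi)=0 .
\]
Hence $\dv\widetilde W=0$ in $\R^d$. By smooth approximation of $f$ and $Z$, we also have $\curl\widetilde W=2\nabla f\wedge\nabla Z$ in $\R^d$.

The key point is that this product grows only linearly in the gradients. Fix $x_0\in O$ and a branch with $|\vartheta|\le2\pi$ on $B(x_0,\frac18)$. Choose a unit vector $(c_1,c_2)$ such that $c_1f+c_2Z$ vanishes at $x_0$. The function $h(x,t)=e^{\sqrt\nu\,t}(c_1f+c_2Z)(x)$ is continuous in the ball of $\R^{d+1}$ with centre $(x_0,0)$ and radius $\frac18$. It is harmonic where it is nonzero, and its $L^2$ norm is at most $C$. Theorem \ref{th:ACF} applies to its positive and negative parts. As $h$ is smooth near the centre, the monotone quantity tends to a positive multiple of $|\nabla h(x_0,0)|^4$ as the radius tends to zero. Therefore $|\nabla(c_1f+c_2Z)(x_0)|\le C$, and at $x_0$ we have
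\[
|\nabla f\wedge\nabla Z|=|\nabla(c_1f+c_2Z)\wedge\nabla(c_1Z-c_2f)|\le C(|\nabla f|+|\nabla Z|).
\]
Set $R=|f-f_0|+|\nabla(f-f_0)|+|\nabla k|$ and recall that $\curl W=2\nabla f_0\wedge\nabla(f_0\vartheta)$. The last bound and bilinearity give
\[
|\curl(\widetilde W-W)|\le C\min\{1+R,\ R+R^2\}\le CR\qquad\text{a.e.}
\]
Since $\|R\|_{L^2}\le C\epsilon$ and $\widetilde W-W$ is divergence-free, Plancherel's theorem concludes the proof.
\end{proof}

\subsection{Superposition of vortex rings}

We denote by $M$ the Hardy--Littlewood maximal operator.

\begin{proposition}\label{pr:super}
Let $\psi\ge0$ be admissible for $E^0_\varphi$, with $|\psi-y_+|\le\delta$ for some $\delta>0$, and put $\omega=\one_{H_\varphi}|\nabla(\psi-y)|$. For every horizontal unit vector $\e$ there is a field $v$, admissible for $E_\varphi(\e)$, such that for every open $S\subset\R^d$
\begin{equation}\label{eq:local}
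\int_{S\cap H_\varphi}|\nabla(v-y\e)|^2\le C\int_{S^+}(M\omega)^2,\qquad S^+=\bigcup_{x=(s,y)\in S}B(x,y_++\delta).
\end{equation}
The support of $v-y_+\e$ is bounded in terms of upper bounds for $\delta$, $\|\omega\|_{L^2}$ and the supports of $\omega$ and $\psi-y_+$.
\end{proposition}

\begin{proof}
We may assume that $\e=\e_1$ and $\varphi\ne0$, so that $M\omega>0$ everywhere. Write $H=H_\varphi$.

\emph{Step 1: Lipschitz truncation.} The set $\mathcal B=\{M\omega>1\}$ lies within distance $C\|\omega\|_{L^2}^{2/d}$ of the support of $\omega$. Outside $\mathcal B$ we have $M|\nabla\psi|\le2$, so there $\psi$ agrees a.e.\ with an $L$-Lipschitz function $F$ on $\R^d$, where $L=L(d)\ge1$ (see \cite{AF}). By truncation we may assume that $0\le F\le y_++\delta$. On $\{F>0\}$ let $g=(1-\psi/F)_+$. This function equals $1$ outside $H$ and $0$ outside $\mathcal B$. Note that $\omega\le M\omega$ a.e., that $1\le M\omega$ on $\mathcal B$, and that $\omega=1$ a.e.\ on $H\cap\{\psi=0\}$. It follows that, almost everywhere,
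\begin{equation}\label{eq:trunc}
\one_{H\cap\{F=0\}}+\one_{\{F>0\}}\big(|\nabla F-\e_d|+g+F|\nabla g|\big)\le C\,M\omega .
\end{equation}

\emph{Step 2: an approximate shear flow.} Put $\tau=1/(4L)$ and $t=\tau F$. For $F(\xi)>0$ let $B_\xi=B(\xi,t(\xi))$ and $W_\xi(x)=W((x-\xi)/t(\xi))$, and define
\[
v_F(x)=\int_{\{F>0\}}t(\xi)^{1-d}\,W_\xi(x)\,d\xi .
\]
If $x\in B_\xi$, then $\frac34t(\xi)\le t(x)\le\frac54t(\xi)$. Consequently
\begin{equation}\label{eq:overlap}
\int_{\{\xi\,:\,x\in B_\xi\}}t(\xi)^{-d}d\xi\le C,\qquad\text{and}\qquad B_\xi\subset S^+\ \text{ if }B_\xi\cap S\neq\emptyset .
\end{equation}
Thus $|v_F|\le CF$, and $\nabla v_F$ is bounded on $\{F>0\}$. So $v_F$ is Lipschitz and divergence-free on $\R^d$.

If $F$ is replaced by $y_+$, the substitution $X=(x-\xi)/(\tau\xi_d)$ gives
\[
v_{y_+}(x)=\tau y_+\int W(X)(1+\tau X_d)^{-2}dX=c_0\,y_+\e_1,\qquad c_0>0 .
\]
Indeed $W=f_0^2\rho^{-2}(-X_d\e_1+X_1\e_d)$, and $f_0^2\rho^{-2}$ is even in both $X_1$ and $X_d$. Since $F=y_+$ outside a bounded set and $t(x)\le(|x|+\delta)/4$, we also have $v_F=c_0y_+\e_1$ outside a bounded set.

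For $F(x)>0$, we compare $F$ with $F^x(\xi)=(F(x)+\xi_d-x_d)_+$, a vertical translate of $y_+$. The integrals defining $\nabla v_F(x)$ and $\nabla v_{F^x}(x)$ only involve the ball $B'=B(x,\frac43t(x))$, on which $\tau F$ and $\tau F^x$ lie between $\frac23t(x)$ and $\frac43t(x)$. Since $\nabla W$ is Lipschitz and $F-F^x$ vanishes at $x$,
\[
|\nabla v_F(x)-c_0\nabla(y\e_1)|\le Ct(x)^{-d-1}\int_{B'}|F-F^x|\le C\,M\big(\one_{B'}|\nabla F-\e_d|\big)(x).
\]
For $x\in S$ we have $B'\subset S^+$. By \eqref{eq:trunc} and the maximal theorem, $v_F/c_0$ satisfies \eqref{eq:local}.

\emph{Step 3: the boundary condition.} We apply Lemma \ref{le:ring} in each $B_\xi$, after rescaling. By \eqref{eq:trunc} we obtain divergence-free fields $\widetilde W_\xi$, vanishing outside $B(\xi,\frac34t(\xi))\cap H$, with
\begin{equation}\label{eq:ringerror}
\|\nabla(\widetilde W_\xi-W_\xi)\|_{L^2}^2\le Ct(\xi)^{-2}\int_{B_\xi}(M\omega)^2 .
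\end{equation}
The right-hand side is positive and continuous in $\xi$, and $W_\xi$ is continuous in $H^1$. So, after doubling $C$, the field chosen for $\xi$ serves also for all nearby centres $\xi'$, and is supported in $B_{\xi'}$. Hence we can choose $\xi\mapsto\widetilde W_\xi$ measurably. If $B_\xi\cap\mathcal B=\emptyset$, which is the case for $\xi$ outside a bounded set, then $\psi=F>0$ a.e.\ on $B_\xi$, and we take $\widetilde W_\xi=W_\xi$.

Let $v'=\int t(\xi)^{1-d}(\widetilde W_\xi-W_\xi)\,d\xi$. By the Cauchy--Schwarz inequality and \eqref{eq:overlap},
\[
|\nabla v'(x)|^2\le C\int t(\xi)^{2-d}|\nabla(\widetilde W_\xi-W_\xi)(x)|^2d\xi .
\]
Integrating over $S$ and using \eqref{eq:ringerror} and \eqref{eq:overlap}, we find $\int_S|\nabla v'|^2\le C\int_{S^+}(M\omega)^2$. The same computation shows that the integrals over $\{F>1/k\}$ converge in $H^1$ as $k\to\infty$. Thus $v'$ is a compactly supported, divergence-free field in $H^1(\R^d)$. Finally,
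\[
v=c_0^{-1}(v_F+v')=c_0^{-1}\int t(\xi)^{1-d}\,\widetilde W_\xi\,d\xi
\]
vanishes outside $H$ and has all the required properties.
\end{proof}

\begin{proof}[Proof (Theorem \ref{th:comparison})]
If $v$ is admissible for $E_\varphi(\e)$, then $v\cdot\e$ is admissible for $E^0_\varphi$. This gives the first inequality. Now let $\psi$ be admissible for $E^0_\varphi$. Truncating $\psi-y$ on $H_\varphi$ at the levels $\pm\|\varphi\|_\infty$ does not increase the energy. Neither does replacing $\psi$ by $\psi_+$, because $\int_{\{\psi<0\}}\partial_y\psi=0$. The second inequality then follows from Proposition \ref{pr:super}, with $S=\R^d$, and the maximal theorem. The bound $\kappa_*>2.05$ is proved in Appendix \ref{app:ridge}, and it gives $\cos\theta_*>21/61>\cos70^\circ$.
\end{proof}

\section{Strong minimality}\label{sec:strong}

In this section we expand $j$ to second order along an arbitrary sequence of Lipschitz controls $q_n$, with numbers $\eps_n>0$ such that
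\begin{equation}\label{eq:seq}
\delta_n=\|q_n\|_\infty\to0,\qquad\eps_n\to0,\qquad\cE(q_n)\le C\eps_n^2 .
\end{equation}
We first describe the energy that concentrates on the wall, then compare it with the roughness tensor, and finally insert it in the cost. We write $\Omega_n=\Omega_{q_n}$. To avoid repeated extraction of subsequences, limits in $n$ are taken along a fixed free ultrafilter. Bounded sequences of numbers, of measures and of $L^2$ functions then have limits, weak-$*$ limits and weak limits, respectively.

\subsection{Defect measures}

\begin{definition}
Let $O\subset\Gamma$ be open, let $\mathcal C=O\times(-r',r')$ with $0<r'\le r$, and let $A$ be smooth and divergence-free on $\overline{\mathcal C}$, with $A=0$ for $y=0$. A \emph{fitting of $A$ over $O$} is a sequence of divergence-free fields $v_n\in H^1(\mathcal C)$, vanishing for $y<q_n$, such that
\[
w_n=(v_n-A)/\eps_n\quad\text{is bounded in }H^1(\mathcal C\cap\Omega_n).
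\]
Its \emph{defect} $m[v]$ is the restriction to $O\times\{0\}$ of the limit of the measures $\one_{\Omega_n}|\nabla w_n|^2dx$. For two fittings, $m[v,v']$ is defined in the same way from $\nabla w_n:\nabla w_n'$.
\end{definition}

We use the same terms in the flat setting, for profiles $\varphi_n$ such that $\varphi_n\to0$ uniformly and $\varphi_n/\eps_n$ is bounded and convergent in $L^2$. A sequence of functions on $\mathcal C\cap\Omega_n$ is called \emph{negligible} if it is dominated by functions of $s$ alone that are bounded in $L^2(O)$. Its squared $L^2$ norm on $\{|y|<t\}$ is then at most $Ct$, so adding it to $\nabla w_n$ does not change any defect.

Let $\psi_n$ be the minimizer in \eqref{eq:calE} for $q_n$, extended by $0$ below $q_n$ and by $y$ above $r$, and put $k_n=(\psi_n-y)/\eps_n$. The maximum principle on the product $\Gamma\times\R$ gives $\psi_n\ge0$ and $|\psi_n-y_+|\le2\delta_n$.

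\begin{lemma}\label{le:compact}
The sequence $k_n$ is negligible, and $q_n/\eps_n$ converges in $L^2(\Gamma)$ to some $\dot q\in H^{1/2}(\Gamma)$. For any fitting, $w_n$ is negligible. Over compact subsets of $O$ we have $\one_{\Omega_n}w_n\to\one_{\Omega_0}w$ strongly and $\one_{\Omega_n}\nabla w_n\rightharpoonup\one_{\Omega_0}\nabla w$ weakly in $L^2$, where $w$ is of class $H^1$ and has trace $-\dot q\,\partial_\n A$.
\end{lemma}

\begin{proof}
Above the wall,
\begin{equation}\label{eq:vertical}
k_n(s,y)=-\frac{q_n}{\eps_n}+\int_{q_n}^y\partial_yk_n,\qquad
w_n(s,y)=-\frac{A(s,q_n)}{\eps_n}+\int_{q_n}^y\partial_yw_n .
\end{equation}
By \eqref{eq:calEbounds}, both sequences are negligible. Rellich's theorem on $\{y>t\}$, for every $t>0$, then gives the convergence of $w_n$ and $k_n$. Their traces on $\{y=t\}$ converge strongly in $L^2$, and for $y=t\geq\delta_n$ the integrals in \eqref{eq:vertical} have $L^2$ norm at most $C\sqrt t$. Letting $t\to0$, we see that $q_n/\eps_n$ converges to minus the trace of $\lim k_n$. Since $A(s,q_n)=q_n\partial_\n A+O(q_n^2)$, the trace of $w$ is as stated.
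\end{proof}

For a smooth function $G$ on $\overline{\mathcal C}$, we define a multiplication that preserves the divergence constraint:
\[
\cT_Gv_n=Gv_n-\frac{\n}{\gamma}\int_{-r'}^y\gamma\,\nabla G\cdot v_n,\qquad
\cT_GA=GA-\frac{\n}{\gamma}\int_0^y\gamma\,\nabla G\cdot A .
\]
We also use the Piola transform $\Phi_*v=(D\Phi\,v/\det D\Phi)\circ\Phi^{-1}$, which preserves that constraint as well. To a chart $\sigma:N\subset\R^{d-1}\to\Gamma$, suitably oriented and smooth up to the boundary of the bounded set $N$, we associate $\Phi(s,y)=\sigma(s)+y\n(\sigma(s))$. We identify $N$ with $\sigma(N)$.

\begin{lemma}\label{le:operations}
\begin{enumerate}
\item[(a)] If $v_n$ is a fitting of $A$, then $\cT_Gv_n$ is a fitting of $\cT_GA$, and $m[\cT_Gv,v']=G\,m[v,v']$ for every fitting $v'$.
\item[(b)] A fitting of $A\in\cA$ over $\Gamma$ can be modified in $\{y>r'/2\}$ so as to remain a fitting and to equal $A$ near $y=r'$. The same holds for a flat fitting of $0$ supported over a fixed compact set.
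\item[(c)] The transform $\Phi_*$ and its inverse map fittings to fittings, and change defects at most by a factor $\Lambda\geq1$. Here $\Lambda\to1$ when the chart shrinks to a point at which $D\sigma$ is an isometry.
\item[(d)] Let $X\in C_c^\infty(\R^d)^d$ equal $\chi(s)\e_d$ near $y=0$, and let $\Psi_n=\mathrm{id}+\eps_nX$. Then $(\Psi_n)_*$ maps fittings of $y\e$ for $\varphi_n$ to fittings of $y\e$ for $\varphi_n+\eps_n\chi$, with the same defect.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field $\cT_Gv_n$ is of class $H^1$ and vanishes below $q_n$. It is divergence-free because $\dv(h\n)=\gamma^{-1}\partial_y(\gamma h)$ for scalar $h$. On $\Omega_n$ we have $\cT_Gv_n-\cT_GA=\eps_n(Gw_n-I_n\n/\gamma)$, where $\partial_yI_n=\gamma\nabla G\cdot w_n$ and
\[
\partial I_n=\int_{q_n}^y\partial(\gamma\nabla G\cdot w_n)-\frac1{\eps_n}\int_0^{q_n}\partial(\gamma\nabla G\cdot A).
\]
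Here $\partial$ is either the identity or a derivative in $s$. No derivative of $q_n$ appears, since we differentiate under the integral from $-r'$ before splitting it. Thus $I_n$ and $\nabla I_n$ are negligible, and the new normalized gradient is $G\nabla w_n$ up to a negligible sequence.

(b) Take $A+\Theta(y)(v_n-A)$ with a cut-off function $\Theta$. Its divergence $\eps_n\Theta'w_n\cdot\n$ has zero mean on each component of the layer where $\Theta$ varies, since $v_n$ and $A$ have no flux through the components of the level sets of $y$. We remove it with Bogovski\u\i's operator on that fixed layer, or on a fixed box in the flat case.

(c), (d) These follow from the chain rule, the terms containing undifferentiated $w_n$ being negligible. In (d) we also use that $((\Psi_n)_*(y\e)-y\e)/\eps_n$ is bounded in $C^1$.
\end{proof}

\subsection{The defect tensor}

We call a flat fitting of $y\e$ \emph{compact} if each $v_n$ is admissible for $E_{\varphi_n}(\e)$, and the $w_n$ are bounded in $H^1(H_{\varphi_n})$ and supported in a fixed ball. Given a chart, let $m_0$ be the restriction to $N\times\{0\}$ of the limit of $\one_{\Omega_n}|\nabla k_n|^2ds\,dy$. It is a finite measure.

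\begin{lemma}\label{le:cutoff}
Let $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$, and let $|\e|=1$. For the profiles $\varphi_n=\chi q_n$ there is a compact fitting of $y\e$ with $m[v]\le C\chi\,m_0$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\widehat\psi_n(s,y)=\chi(s)\psi_n(s,y/\chi(s))$ where $\chi>0$, and $\widehat\psi_n=y_+$ elsewhere. On functions supported in $\{|y|\le 2r\}$, the map $k\mapsto\chi k(s,y/\chi)$ preserves Lipschitz continuity and is bounded in $H^1$. Applying this to $\psi_n-y_+$, we see that $\widehat\psi_n$ is admissible for $E^0_{\varphi_n}$. It satisfies the hypotheses of Proposition \ref{pr:super} with $\delta=2\delta_n+\eps_n$. Let $\omega_n$ and $v_n$ be given by that proposition.

The measure $\eps_n^{-2}\omega_n^2dx$ is the image under $(s,y)\mapsto(s,\chi y)$ of
\[
\chi\,\one_{\Omega_n}\Big(\big|\chi\nabla_sk_n+(k_n-y\partial_yk_n)\nabla\chi\big|^2+|\partial_yk_n|^2\Big)ds\,dy .
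\]
These measures have bounded mass, so $v_n$ is a compact fitting by \eqref{eq:local} and \eqref{eq:vertical}. Their limit does not charge $\{\chi=0\}$. Its part on $\{y=0\}$ is at most $\chi m_0$, because $k_n$ and $y\partial_yk_n$ do not contribute there. Hence $\nu=\lim\eps_n^{-2}\omega_n^2dx$ also satisfies $\nu\le\chi m_0$ on $\{y=0\}$.

Let $K\subset\R^{d-1}$ be compact, and let $S_t$ be the open $t$-neighbourhood of $K\times\{0\}$. For large $n$ we have $S_t^+\subset S_{3t}$. If $R>6t$, then $M\omega_n\le M(\one_{S_R}\omega_n)+CR^{-d/2}\|\omega_n\|_{L^2}$ on $S_{3t}$. By \eqref{eq:local},
\[
m[v](K)\le C\nu(\overline{S_R})+CR^{-d}|S_{3t}|\,\nu(\R^d).
\]
We conclude by letting $t\to0$ and then $R\to0$.
\end{proof}

For $A\in\cA$, let $A^q$ minimize $\int_{\Omega_q}|\nabla(v-A)|^2$ among the divergence-free fields $v$ that equal $0$ on $\Gamma_q$ and $A$ on $\Sigma$. Thus $A^q-A$ solves the homogeneous Stokes equations in $\Omega_q$. We write $A^n=A^{q_n}$.

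\begin{proposition}\label{pr:tensor}
For every $A\in\cA$ we have $\|A^n-A\|_{H^1(\Omega_n)}\le C_A\eps_n$. Moreover, there is a finite measure $\D$ on $\Gamma$, with values in the positive semidefinite symmetric tangential tensors, with the following property. If $A,A'\in\cA$ and $v$ is any fitting of $A$ over $O$, then on $O$
\begin{equation}\label{eq:tensor}
m[v,A'^{\,n}]=\partial_\n A\cdot\D\,\partial_\n A',\qquad m[v]\ge\partial_\n A\cdot\D\,\partial_\n A .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the bound.} In a chart, let $A_i=\Phi_*(y\e_i)$ for $1\le i\le d-1$. By Lemmas \ref{le:cutoff} and \ref{le:operations}(c), these fields have fittings over every open $O\Subset N$. The fields $A_i/y$ form a basis of the tangent spaces to the level sets of $y$. Using finitely many charts and a partition of unity, we can therefore write the tangential part of $A$ as a finite sum $\sum G_iA_i$, where each $G_i$ is smooth and compactly supported over its chart. Then
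\begin{equation}\label{eq:frame}
A=\sum\cT_{G_i}A_i ,
\end{equation}
because the difference is normal, divergence-free and zero for $y=0$. Parts (a) and (b) of Lemma \ref{le:operations} now give a competitor for $A^n$ with energy $O(\eps_n^2)$. The $L^2$ bound follows from \eqref{eq:vertical} and Poincar\'e's inequality.

Put $w_n=(A^n-A)/\eps_n$. By local regularity for the Stokes system, $w_n$ converges strongly in $H^1$ away from $\Gamma$, up to $\Sigma$, and its limit $w$ solves the homogeneous Stokes equations in $\Omega_0$. Hence, for any fitting $v'$ over $\Gamma$ with $w_n'$ defined and bounded in $H^1(\Omega_n)$,
\begin{equation}\label{eq:split}
\lim\int_{\Omega_n}\nabla w_n:\nabla w_n'=\int_{\Omega_0}\nabla w:\nabla w'+m[A^n,v'](\Gamma).
\end{equation}

\emph{Step 2: orthogonality.} Let $v$ be a fitting of $0$ over $O$ and let $G\in C_c^\infty(O)$. Applying Lemma \ref{le:operations}(b) to $\cT_Gv_n$, we obtain fields $v_n'\in V_{q_n}$, and $w'\in V_0$. Both integrals in \eqref{eq:split} vanish, so $\int G\,dm[A^n,v]=0$. Thus $m[A^n,v]=0$ on $O$.

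If now $v$ is a fitting of $A$, then $v_n-A^n$ is a fitting of $0$. Writing $m(A,A')=m[A^n,A'^{\,n}]$, we obtain on $O$
\[
m[v,A'^{\,n}]=m(A,A'),\qquad m[v]=m(A,A)+m[v-A^n]\ge m(A,A).
\]

\emph{Step 3: the tensor.} Over $O\Subset N$, each $A_i$ agrees near $\Gamma$ with an element of $\cA$, still denoted by $A_i$. To see this, apply $\cT_G$ with $G\in C_c^\infty(N)$ equal to $1$ on $O$, and cut off as in Lemma \ref{le:operations}(b). Over $O$ we have \eqref{eq:frame} with a single chart, and $\partial_\n A=\sum G_i\partial_\n A_i$. Since $\sum\cT_{G_i}A_i^n$ is a fitting of $A$, Step 2 gives $m(A,A')=\sum G_i\,m(A_i,A')$ on $O$. By symmetry, $m(A,A')=\partial_\n A\cdot\D\,\partial_\n A'$, where $\D$ is defined on $O$ by $\partial_\n A_i\cdot\D\,\partial_\n A_k=m(A_i,A_k)$. This identity also shows that the local definitions agree.
\end{proof}

We next compare $\D$ with the roughness tensor. The following lemma separates the defect from the part of the energy that does not concentrate.

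\begin{lemma}\label{le:upper}
Let $v$ be a compact fitting of $y\e$, with $|\e|=1$, and let $\dot\varphi=\lim\varphi_n/\eps_n$. Then
\[
\lim\eps_n^{-2}E_{\varphi_n}(\e)\le m[v](\R^{d-1})+C\|\dot\varphi\|_{H^{1/2}}^2,
\]
where $C$ depends only on a ball containing the support of $\dot\varphi$.
\end{lemma}

\begin{proof}
The limit $w$ is divergence-free in $\{y>0\}$, has bounded support, and has trace $-\dot\varphi\e$. This trace has a divergence-free lifting with bounded support and norm at most $C\|\dot\varphi\|_{H^{1/2}}$. The difference between $w$ and the lifting can be approximated in $H^1$ by divergence-free fields in $C_c^\infty(\{y>0\})$. Subtracting $\eps_n$ times such a field from $v_n$ does not change the defect. Hence it suffices to prove the inequality with $\int|\nabla w|^2$ as its last term.

Let $0\le\Theta(y)\le1$ equal $1$ for $y\le t$ and $0$ for $y\ge2t$, and replace $w_n$ by $\Theta w_n+(1-\Theta)w$. The divergence of this field has zero mean and tends to $0$ in $L^2$, so it can be removed in a fixed box by a correction that tends to $0$ in $H^1$. We obtain admissible fields. By convexity, the limit of their normalized energy is at most $\lim\int_{H_{\varphi_n}}\Theta|\nabla w_n|^2+\int|\nabla w|^2$. We conclude by letting $t\to0$.
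\end{proof}

\begin{proposition}\label{pr:ratio}
\begin{enumerate}
\item[(a)] At $\tr\D$-almost every point, the largest eigenvalue of the density of $\D$ with respect to $\tr\D$ is at most $\kappa_*$ times the smallest.
\item[(b)] Let $D\sigma(0)$ be an isometry, let $\varphi$ be a profile, and let $t_n\to0^+$. Put $q_n=t_n\varphi(\cdot/t_n)$ in the chart, $q_n=0$ elsewhere, and $\eps_n^2=t_n^d$. Then \eqref{eq:seq} holds, $\dot q=0$, and $\D$ is the point mass $E_\varphi$ at $\sigma(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a chart. For a horizontal unit vector $\e$ put $A_\e=\Phi_*(y\e)$ and $m_\e=\partial_\n A_\e\cdot\D\,\partial_\n A_\e$. As before, we regard $A_\e$ locally as an element of $\cA$. Let $K\subset N$ be compact and $\epsilon>0$. We claim that there are $\chi,\chi'\in C_c^\infty(N)$, with $\chi=1$ near $K$, such that the profiles $\varphi_n'=\chi q_n-\eps_n\chi'$ satisfy, for all $\e$,
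\begin{equation}\label{eq:sandwich}
\Lambda^{-1}m_\e(K)\le\lim\eps_n^{-2}E_{\varphi_n'}(\e)\le\Lambda\,m_\e(K)+\epsilon .
\end{equation}
Moreover, $\chi'=0$ is allowed if $\dot q=0$.

Let $0\le\chi\le1$ equal $1$ on an open set $O\supset K$, and let $G\in C_c^\infty(O)$ satisfy $0\le G\le1$ and $G=1$ on $K$. Let $v$ be the fitting of Lemma \ref{le:cutoff}. The sequence $v_n'=\Phi_*^{-1}A_\e^n$ is a fitting of $y\e$ over $O$ for the same profiles, with $m[v']\le\Lambda m_\e$. We cut off $\cT_G(v'-v)$ as in Lemma \ref{le:operations}(b) and add it to $v$. The result is a compact fitting whose defect is at most $G\,m[v']+(1-G)m[v]$, and so has mass at most
\[
\Lambda\,m_\e(\supp\chi)+C\,m_0(\supp\chi\setminus K).
\]
If $\supp\chi$ is close enough to $K$, this is less than $\Lambda m_\e(K)+\epsilon/2$ for all $\e$. By Lemma \ref{le:operations}(d), there is a compact fitting for $\varphi_n'$ with the same defect. Since $\varphi_n'/\eps_n\to\chi\dot q-\chi'$, Lemma \ref{le:upper} gives the second inequality in \eqref{eq:sandwich} when $\chi'$ is close enough to $\chi\dot q$ in $H^{1/2}$.

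For the first inequality, take fields admissible for $E_{\varphi_n'}(\e)$ whose energy is within $\eps_n^3$ of the infimum. By the second inequality and \eqref{eq:vertical}, they form a fitting. Parts (d) and (c) of Lemma \ref{le:operations} turn it into a fitting of $A_\e$ over $O$ for the controls $q_n$, and \eqref{eq:tensor} completes the proof of the claim.

(a) By the definition of $\kappa_*$, the claim gives $m_\e(K)\le\Lambda^2\kappa_*m_{\e'}(K)$ for all compact $K\subset N$ and all unit vectors $\e,\e'$. The same inequality holds for the densities, almost everywhere, first for a countable dense set of pairs $\e,\e'$ and then for all pairs. Finally, we cover $\Gamma$ by finitely many charts in which $\Lambda$ and $|\partial_\n A_\e|$ are as close to $1$ as we wish.

(b) Rescaling an admissible function for $E_\varphi^0$ gives $\cE(q_n)\le Ct_n^d$. Also $\|q_n\|_{L^2}^2\le Ct_n^{d+1}$, so $\dot q=0$. Away from $\sigma(0)$, the constant sequence $\one_{\Omega_0}A$ is eventually a fitting with zero defect, so $\D$ is concentrated at $\sigma(0)$. We apply \eqref{eq:sandwich} with $K=\{0\}$ and $\chi'=0$. By scaling, the middle term equals $E_\varphi(\e)$. It remains to let $\epsilon\to0$ and to shrink the chart.
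\end{proof}

\subsection{Expansion of the cost functional}\label{sec:expansion}

Since \eqref{eq:seq} allows any sequence with $0<\|q_n\|_\infty\to0$ and $\eps_n^2=\cE(q_n)$, Proposition \ref{pr:tensor} shows that for small $\delta$
\begin{equation}\label{eq:uniform}
\|U^q-U\|_{H^1(\Omega_q)}^2\le C\cE(q)\qquad\forall\,q\in Q_\delta .
\end{equation}

\begin{proof}[Proof (Proposition \ref{pr:state})]
For small $\delta$, the form $\mathfrak a$ satisfies an inf-sup condition on $V_q\times V_q$, uniformly in $q\in Q_\delta$. Otherwise there would be $q_n\to0$ uniformly and $w_n\in V_{q_n}$ with $\|\nabla w_n\|_{L^2}=1$ and $\|\mathfrak a(w_n,\cdot)\|_{V_{q_n}'}\to0$. The weak limit of $w_n$ belongs to $V_0$. Testing with divergence-free fields in $C_c^\infty(\Omega_0)$, we see from Assumption \ref{ass} that it is zero. Then $w_n\to0$ in $L^2$ and $\mathfrak a(w_n,w_n)\to1$, a contradiction. By the Fredholm alternative, $\mathfrak a$ defines isomorphisms $V_q\to V_q'$ with uniformly bounded inverses.

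Extend the pressure of $u_0$ smoothly. The residual $R$ of $U$ in the first equation of \eqref{eq:state} is smooth and vanishes in $\Omega_0$. Any such function satisfies
\begin{equation}\label{eq:residual}
\|R\|_{L^2(\Omega_q)}^2\le C\int_\Gamma|q|^3\le C\|q\|_\infty\,\cE(q).
\end{equation}
By \eqref{eq:uniform}, $U^q\to u_0$ in $H^1(\widehat\Omega)$, and hence in $L^4(\widehat\Omega)$, as $\|q\|_\infty\to0$. The convective terms of $U^q$ and $U$ differ by $(U^q\cdot\nabla)(U^q-U)+((U^q-U)\cdot\nabla)U$. It follows that the residual of $U^q$ has norm at most $C\cE(q)^{1/2}$ in $V_q'$, and that the linearization at $U^q$ differs from $\mathfrak a$ by $o(1)$ in norm. The quadratic term is bounded on $V_q$ uniformly in $q$, since $V_q\subset H^1_0(\widehat\Omega)$. The contraction principle, applied in a small fixed ball of $U^q+V_q$, gives the result.
\end{proof}

\begin{theorem}[Expansion along rough controls]\label{th:expansion}
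Let Assumption \ref{ass} and \eqref{eq:seq} hold. Then
\begin{equation}\label{eq:first}
j(q_n)-j(0)=\int_\Gamma(\ba\cdot\bb-\lambda)\,q_n+O(\eps_n^2).
\end{equation}
If $\Gamma$ is critical, there is a continuous quadratic form $\cQ$ on $H^{1/2}(\Gamma)$, independent of the sequence, such that
\begin{equation}\label{eq:second}
\lim\frac{j(q_n)-j(0)}{\eps_n^2}=\cQ(\dot q)+\int_\Gamma\ba\cdot d\D\,\bb .
\end{equation}
\end{theorem}

\begin{proof}
Write $u_{q_n}=U+\eps_nw_n$ and $B^n=B+\eps_n\zeta_n$ on $\Omega_n$. Both $w_n$ and $\zeta_n$ are bounded in $H^1(\Omega_n)$. Testing the state equation with $\mu u_{q_n}-B^n\in V_{q_n}$ gives
\[
j(q_n)=\int_{\Omega_n}\mathsf L(u_{q_n},B^n)+\cG(|\Omega_n|),
\]
where
\[
\mathsf L(u,v)=\nabla u:\nabla v+\ell(x,u)-\big(\eta u+\varrho(u\cdot\nabla)u-\mathbf f\big)\cdot(\mu u-v).
\]
We expand $\mathsf L$ pointwise around $(U,B)$, and put $Z=\mu U-B$.

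\emph{Linear terms.} By \eqref{eq:state} and \eqref{eq:adjoint}, the linear part $\mathsf L'(w,\zeta)$ has zero integral over $\Omega_0$ whenever $w,\zeta\in V_0$. Hence there are smooth pressures $P,\Pi$, and smooth fields $R,R'$ vanishing in $\Omega_0$, such that for all divergence-free $w,\zeta$
\[
\mathsf L'(w,\zeta)=\dv\mathsf Y(w,\zeta)+R'\cdot w+R\cdot\zeta ,
\]
where
\[
\mathsf Y(w,\zeta)=(\nabla B)^Tw+(\nabla U)^T\zeta-\varrho(w\cdot Z)U-\Pi w-P\zeta .
\]
By \eqref{eq:residual}, the terms with $R$ and $R'$ contribute $o(\eps_n^2)$. The pair $\eps_n(w_n,\zeta_n)$ vanishes on $\Sigma$ and equals $-(U,B)$ on $\Gamma_{q_n}$, while $\mathsf Y(U,B)$ vanishes on $\Gamma$. The divergence theorem therefore gives
\[
\eps_n\int_{\Omega_n}\dv\mathsf Y(w_n,\zeta_n)=-\int(\one_{\Omega_n}-\one_{\Omega_0})\dv\mathsf Y(U,B).
\]
Set $h=\mathsf L(U,B)-\dv\mathsf Y(U,B)+\cG'(|\Omega_0|)$. On $\Gamma$ we have $\mathsf L(U,B)=\ba\cdot\bb+\ell(\cdot,0)$ and $\dv\mathsf Y(U,B)=2\,\ba\cdot\bb$, so that $h=\lambda-\ba\cdot\bb$ there.

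\emph{Quadratic and cubic terms.} The quadratic part is $\nabla w:\nabla\zeta+\mathsf K(w,\zeta)$, where
\[
\mathsf K(w,\zeta)=\tfrac12\ell_{uu}(x,U)w\cdot w-\varrho\,(w\cdot\nabla)w\cdot Z-\big(\eta w+\varrho(U\cdot\nabla)w+\varrho(w\cdot\nabla)U\big)\cdot(\mu w-\zeta).
\]
The remainder is bounded by $C\eps_n^3\big(|w_n||\nabla w_n|(|w_n|+|\zeta_n|)+|w_n|^3\big)$. Sobolev's inequality is not uniform on $H^1(\Omega_n)$, so we argue as follows. Since $|w_n|\le t_n:=C\delta_n/\eps_n$ on $\partial\Omega_n$, the function $(|w_n|-t_n)_+$ is bounded in $H^1_0(\widehat\Omega)$, and hence in $L^4$. Also $\|\min\{|w_n|,t_n\}\|_{L^4}^2\le Ct_n$. Thus $\eps_n\|w_n\|_{L^4}^2\to0$, and likewise for $\zeta_n$. By H\"older's inequality, the remainder contributes $o(\eps_n^2)$.

Collecting the terms, we obtain
\begin{align*}
j(q_n)-j(0)={}&-\int_\Gamma\int_0^{q_n}h\gamma\,dy\,ds+\tfrac12\cG''(|\Omega_0|)\Big(\int_\Gamma q_n\Big)^2\\
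&+\eps_n^2\int_{\Omega_n}\big(\nabla w_n:\nabla\zeta_n+\mathsf K(w_n,\zeta_n)\big)+o(\eps_n^2),
\end{align*}
which implies \eqref{eq:first}.

\emph{Passage to the limit.} Let $\Gamma$ be critical, so that $h=0$ on $\Gamma$. By Lemma \ref{le:compact}, the limits $w$ and $\zeta$ have traces $-\dot q\,\ba$ and $-\dot q\,\bb$ on $\Gamma$. They are divergence-free and vanish on $\Sigma$. Testing with compactly supported fields, we find $\mathfrak a(w,v)=0$ and $\int\nabla\zeta:\nabla v=0$ for all $v\in V_0$. Thus $w$ and $\zeta$ are bounded linear functions of $\dot q\in H^{1/2}(\Gamma)$. Every term of $\mathsf K$ contains at most one gradient of $w$, and passes to the limit by Lemma \ref{le:compact}. For the term $\nabla w_n:\nabla\zeta_n$ we use \eqref{eq:split} and \eqref{eq:tensor}, since $u_{q_n}$ is a fitting of $U$. This proves \eqref{eq:second}, with
\begin{equation}\label{eq:hessian}
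\cQ(\dot q)=\int_{\Omega_0}\big(\nabla w:\nabla\zeta+\mathsf K(w,\zeta)\big)-\frac12\int_\Gamma\partial_\n h\,\dot q^{\,2}+\frac12\cG''(|\Omega_0|)\Big(\int_\Gamma\dot q\Big)^2.
\end{equation}
\end{proof}

Suppose that $q_n=\eps_n\dot q$ with $\dot q$ smooth. Then \eqref{eq:seq} holds, and Piola transforms by maps $\mathrm{id}+\eps_nX$, with $X=\dot q\,\n$ near $\Gamma$, provide fittings with bounded $\nabla w_n$. Hence $\D=0$. This recovers the first derivative of $j$ and shows that \eqref{eq:hessian} is the form $\cQ$ of Section \ref{sec:problem}.

We are now ready to prove the main result.

\begin{proof}[Proof (Theorem \ref{th:main})]
A symmetric $2\times2$ matrix $\mathsf D$ with eigenvalues $\lambda_+\ge\lambda_-$ is the sum of $\frac12(\lambda_++\lambda_-)$ times the identity and $\frac12(\lambda_+-\lambda_-)$ times a reflection. Hence
\begin{equation}\label{eq:algebra}
2\,\ba\cdot\mathsf D\bb\ge(\lambda_++\lambda_-)\,\ba\cdot\bb-(\lambda_+-\lambda_-)|\ba||\bb|,
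\end{equation}
with equality for a suitable rotation of $\mathsf D$.

(a) The upper bound follows from \eqref{eq:first}. If the lower bound fails, there are controls $q_n\ne0$ with $\|q_n\|_\infty\to0$ and $j(q_n)-j(0)\le\cE(q_n)/n$. Take $\eps_n^2=\cE(q_n)$. By \eqref{eq:second},
\[
\cQ(\dot q)+\int_\Gamma\ba\cdot d\D\,\bb\le0 .
\]
On the other hand,
\[
\ba\cdot\D\,\bb\ge\frac{\ba\cdot\bb-|\ba||\bb|\cos\theta_*}{d-1}\,\tr\D .
\]
For $d=3$ this follows from Proposition \ref{pr:ratio}(a), \eqref{eq:algebra} and \eqref{eq:theta}, and for $d=2$ it is an identity. The hypotheses thus force $\dot q=0$ and $\D=0$. Then $(U^n-U)/\eps_n$ converges to the Stokes solution with zero boundary data, and \eqref{eq:split} gives $\|U^n-U\|_{H^1(\Omega_n)}=o(\eps_n)$.

By \eqref{eq:strict}, $\ba$ does not vanish. So $\widehat\ba=U/y$ is smooth and nonzero near $\Gamma$. With a cut-off function $\Theta(y)$ supported there and equal to $1$ near $y=0$, the function
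\[
\psi=y+\Theta\,(U^n-U)\cdot\widehat\ba/|\widehat\ba|^2
\]
is a competitor in \eqref{eq:calE}. Hence $\cE(q_n)=o(\eps_n^2)$, a contradiction.

(b) Smooth variations show that $\Gamma$ is critical and that $\cQ\ge0$. Suppose that \eqref{eq:weak} fails at a point $s_0$, and take a chart with $\sigma(0)=s_0$ and $D\sigma(0)$ an isometry. There is a profile with $\ba(s_0)\cdot E_\varphi\bb(s_0)<0$. For $d=2$ any nonzero profile will do. For $d=3$ we take one whose eigenvalue ratio is close enough to $\kappa_*$, and rotate it so that equality holds in \eqref{eq:algebra}. For the controls of Proposition \ref{pr:ratio}(b), formula \eqref{eq:second} gives
\[
\lim t_n^{-d}\big(j(q_n)-j(0)\big)=\ba(s_0)\cdot E_\varphi\bb(s_0)<0,
\]
which contradicts minimality.
\end{proof}

\section{Consequences and test cases}\label{sec:tests}

Theorem \ref{th:main} tells us what happens to the optimal control when the regularization is removed, or when the controls are restricted to a finite-dimensional family. The state problem is not discretized here.

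\begin{corollary}
Let Assumption \ref{ass} hold, let $\delta$ be small, and let $\mathcal R:Q_\delta\to[0,\infty)$ be any regularization term, for instance the area of $\Gamma_q$.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem \ref{th:main}(a), for every $\alpha\ge0$ and every subset $Q'\subset Q_\delta$, any minimizer $\overline q$ of $j+\alpha\mathcal R$ over $Q'$ satisfies
\[
\|\overline q\|_{L^2(\Gamma)}^2+\cE(\overline q)\le C\inf_{q\in Q'}\big(\cE(q)+\alpha\mathcal R(q)\big),
\]
with $C$ independent of $\alpha$, $\mathcal R$ and $Q'$.
\item[(b)] If \eqref{eq:weak} fails at some point, minimizers of $j+\alpha\mathcal R$ over $Q_\delta$ cannot converge uniformly to $0$ as $\alpha\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $c\,\cE(\overline q)\le j(\overline q)-j(0)\le j(q)-j(0)+\alpha\mathcal R(q)$ and \eqref{eq:calEbounds}. In (b), the minimizers satisfy $\limsup j(q_\alpha)\le\inf_{Q_\delta}j<j(0)$, whereas $j(q)\to j(0)$ as $\|q\|_\infty\to0$.
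\end{proof}

\subsection{Test case 1: parallel shears}

For $d=2$ and a critical wall, condition \eqref{eq:strict} reduces to $\lambda>0$. Thus, for any nondegenerate planar flow, a critical wall with positive Hessian and positive marginal cost of volume is a strong local minimizer. No oscillation of small height, however steep, lowers the cost. This agrees with the finding of \cite{FPV} that the oscillating controls produced by the algorithm are suboptimal, although the domain used there has corners and is not covered by our setting.

The same conclusion holds for $d=3$ when the flow is a pure Stokes flow driven by the boundary and the cost is its dissipation with a volume penalty, that is, when $\eta=\varrho=0$, $\mathbf f=0$, $\ell=0$ and $\mu=1$. Indeed, in this case $z=0$ and $\bb=\ba$.

\subsection{Test case 2: crossed Couette and Poiseuille flows}

Let $\Omega_0=(\R/\mathbb Z)^2\times(0,1)$, with $\Gamma=\{y=0\}$. We consider the Stokes equations, $\eta=\varrho=0$, with $\mathbf g=\e_1$ and $\mathbf f=2\tau\e_2$, where $\tau\geq0$. The cost is the functional of \cite{FPV} without regularization:
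\[
j(q)=\int_{\Omega_q}|\nabla u_q|^2+\beta\big(|\Omega_q|-\overline V\big)^2,\qquad\beta>0,\qquad 2\beta(1-\overline V)=1-\tau^2 .
\]

\begin{proposition}
The flat wall is critical, and its Hessian is positive for $\tau^2<\frac12$. It is a strict strong local minimizer for $\tau^2<1/\kappa_*$. For $\tau^2>1/\kappa_*$ it does not minimize $j$ on any $Q_\delta$. In particular, for $\tau=0.7$ the Hessian is positive and the flat wall is not a strong local minimizer.
\end{proposition}

\begin{proof}
We have $U=y\e_1+\tau y(1-y)\e_2$ and $z=2\tau y(1-y)\e_2$, so that $B=y\e_1-\tau y(1-y)\e_2$. Hence $\ba=\e_1+\tau\e_2$ and $\bb=\e_1-\tau\e_2$, and \eqref{eq:critical} holds. The angle between the shears satisfies $\cos\theta=(1-\tau^2)/(1+\tau^2)$. It equals $\theta_*$ for $\tau^2=1/\kappa_*$, and $\arccos\frac13$ for $\tau^2=\frac12$.

In \eqref{eq:hessian} we have $\mathsf K=0$ and $h=\tau^2(1-2y)^2-\tau^2$. Expanding $\dot q$ in a Fourier series with coefficients $c_k$, we find
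\[
\cQ(\dot q)=\sum_{k\in2\pi\mathbb Z^2}\big(\ba\cdot\mathsf S_k\bb+2\tau^2\big)|c_k|^2+\beta c_0^2,
\]
where $\mathsf S_k$ is the energy matrix of the Stokes flow with tangential data of wave vector $k$. We have $\mathsf S_0=I$. For $k\ne0$, separation of variables shows that the eigenvalues of $\mathsf S_k$ in the directions orthogonal and parallel to $k$ are
\[
|k|\coth|k|\qquad\text{and}\qquad2|k|\,\frac{\sinh|k|\cosh|k|-|k|}{\sinh^2|k|-|k|^2}.
\]
For $|k|\ge2\pi$, both lie between $|k|$ and $2|k|+1$. Therefore
\[
\ba\cdot\mathsf S_k\bb+2\tau^2=\e_1\cdot\mathsf S_k\e_1-\tau^2\,\e_2\cdot\mathsf S_k\e_2+2\tau^2\ge(1-2\tau^2)|k|+\tau^2,
\]
while for $k=0$ the left-hand side equals $1+\tau^2$. So $\cQ$ is coercive on $H^{1/2}(\Gamma)$ for $\tau^2<\frac12$. The remaining assertions follow from Theorems \ref{th:main} and \ref{th:comparison}, since $1/\kappa_*<1/2.05<0.49$.
\end{proof}

\section*{Conclusions}

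We have studied the unregularized shape optimization of a smooth closed or periodic wall in a nondegenerate steady Stokes or Navier--Stokes flow, allowing Lipschitz normal graphs of small height and arbitrary slope as competitors. To second order, the increment of the cost at a critical wall is the sum of the Hessian term and a term concentrated on the wall, whose anisotropy is bounded by a universal constant. This gives a pointwise condition on the angle between the two wall shears. It is necessary for strong minimality, and its strict form, together with a positive Hessian, is sufficient.

We have not determined the exact value of $\theta_*$ in three dimensions, nor decided the borderline case in which the largest angle equals $\theta_*$. Walls with corners or pinned ends, and competitors that are not graphs, are also outside the scope of our results.

\appendix
\section{A lower bound for the anisotropy}\label{app:ridge}

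In this appendix we prove that $\kappa_*>2.05$ for $d=3$, using a long ridge of nearly semicircular section. For $k\ge2$ let $\varphi^k(s_1)=\min\{\sqrt{1-s_1^2},\,k(1-|s_1|)\}$ on $[-1,1]$, and $\varphi^k=0$ elsewhere. As $k\to\infty$, its epigraph $H^k$ in the $(s_1,y)$-plane decreases to $H^\infty=\{y>0,\ \rho>1\}$. For $L\ge1$ we consider the profile
\[
\varphi(s)=\varphi^k(s_1)\min\{1,(L+1-|s_2|)_+\}.
\]

\emph{Flow along the ridge.} The function $\psi=y_+(1-\rho^{-2})_+$ satisfies
\[
\int_{H^k}|\nabla(\psi-y)|^2=\frac\pi2+|H^k\setminus H^\infty| .
\]
We cut off $\psi-y_+$ at a large radius $R$, and make its integral zero by adding a bump of width $R$ and height $O(1/R)$ in the upper half-plane. This changes the energy by $O(R^{-2})$. For $|s_2|\le L$ we use the divergence-free field $\psi\e_2$. Since $\psi-y_+$ has zero integral, the fluxes match, and this field can be joined to $y_+\e_2$ through two bounded Lipschitz regions at the ends of the ridge, at a cost independent of $L$. Letting $L\to\infty$ and then $R\to\infty$, we obtain
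\begin{equation}\label{eq:along}
\limsup_{L\to\infty}\frac{E_\varphi(\e_2)}{2L}\le\frac\pi2+|H^k\setminus H^\infty| .
\end{equation}

\emph{Flow across the ridge.} Let $v$ be admissible for $E_\varphi(\e_1)$, let $w=v-y\e_1$, and put $I=\int_{H_\varphi}|\nabla w|^2$. The difference $|\nabla w|^2-|\curl w|^2$ is a combination of $2\times2$ minors of $\nabla w$. Each of them involves $w_2$ or $w_3$, which vanish on the wall. Hence $I=\int_{H_\varphi}|\curl w|^2$. Define real functions $g,h\in L^2(H^k)$ by
\[
g+ih=(y+is_1)^{-2}-\tfrac3{10}(y+is_1)^{-3}.
\]
The Cauchy--Riemann equations and $\dv w=0$ give
\[
g\,(\partial_yw_1-\partial_1w_3)+h\,\partial_2w_2=\partial_y(gw_1-hw_3)-\partial_1(gw_3+hw_1).
\]
Since $w=-y\e_1$ on the wall, for almost every $|s_2|<L$ the integral of this expression over $H^k$ is a number $\Lambda_k$ that depends only on $k$. Integrating in $s_2$, we get
\[
2L\Lambda_k\le\|g\|_{L^2(H^k)}\sqrt{2LI}+\int_{-L}^L\int_{H^k}h\,\partial_2w_2 .
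\]
Write $h=h'+h''$, where $h'$ has bounded support and $\|h''\|_{L^2}\le\epsilon$. The part $h''$ contributes at most $\epsilon\sqrt{2LI}$. By Poincar\'e's inequality, the function $s_2\mapsto\int_{H^k}h'w_2$ has norm at most $C\sqrt I$ in $H^1(-L,L)$, and hence in $L^\infty$, with $C$ independent of $L$. So $h'$ contributes at most $C\sqrt I$. For $\Lambda_k>0$, letting $L\to\infty$ and then $\epsilon\to0$, we conclude that
\begin{equation}\label{eq:across}
\liminf_{L\to\infty}\frac{E_\varphi(\e_1)}{2L}\ge\frac{\Lambda_k^2}{\|g\|_{L^2(H^k)}^2}.
\end{equation}
As $k\to\infty$, a computation in polar coordinates gives
\[
\Lambda_k\to\int_{-\pi/2}^{\pi/2}\cos t\,\big(\cos t-\tfrac3{10}\cos2t\big)dt=\frac\pi2-\frac15,\qquad
\|g\|_{L^2(H^k)}^2\to\frac\pi4-\frac6{25}+\frac{9\pi}{800}.
\]
Combining \eqref{eq:along} and \eqref{eq:across}, we obtain
\[
\kappa_*\ge\frac{\big(\frac\pi2-\frac15\big)^2}{\frac\pi2\big(\frac\pi4-\frac6{25}+\frac{9\pi}{800}\big)}=2.059\ldots
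\]

\end{document}
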